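\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\lb}{\underline{\beta}}
\newcommand{\ub}{\overline{\beta}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Logistic regression under slope uncertainty:\\ logarithmic minimax rates near zero slopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how accurately the bounds of uncertain slopes can be estimated in logistic regression of fixed dimension. The coefficients are independent of the covariates and lie in a known compact box. Each bound is attained on a constant run of $w\le n/3$ of the $n$ observations, and elsewhere the coefficients have arbitrary distributions. Suppose that the zero slope vector is admissible, and that the admissible intercept range $[u_-,u_+]$ satisfies $u_-<0<u_+$ and $\max(-u_-,u_+)>\log(2+\sqrt3)$. Put
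$$
N=\log\Bigl(e+\frac{w}{\log(en/w)}\Bigr),\qquad \gamma=\frac2\pi\arctan\frac{\pi}{\min(-u_-,u_+)}.
$$
We prove that the minimax risk has exact order $N^{-\gamma}$ for bounded covariates with a density bounded below near the origin, and $N^{-\gamma-1/2}$ for Gaussian covariates. The same scale is the threshold for estimating a positive lower slope bound with vanishing relative error. If the zero slope vector is excluded, the minimax risk under either design drops to the order $\min\{1,\sqrt{\log(en/w)/w}\}$.
\end{abstract}

\section{Introduction}

Logistic regression usually assigns the same coefficients to every observation. When the coefficients vary in an unknown way, one may instead ask for the range over which they vary. This is the viewpoint of sublinear expectation \citep{peng2019}, in which such ranges are estimated by maxima and minima over blocks of data \citep{jin2021}.

\citet{li2026a} applied this idea to linear regression, and \citet{li2026b} carried it over to generalized linear models. Their intercept may follow any distribution in a family on an interval $[\lb_0,\ub_0]$, while the slopes are constant. For data made of long groups with constant intercepts, their Theorem 3 shows that moving blocks of length $w\gg\log n$ estimate $\lb_0$ and $\ub_0$ consistently. They close by proposing models in which the regression coefficients are uncertain too.

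We study how far their theorem extends in this direction. We keep a long constant run at every bound, and allow the other observations to have random coefficients. The obstacle is that a mixture of logistic curves may resemble a single logistic curve that is flatter than all of its components. A block drawn from such a mixture looks like a constant run outside the true range.

Attenuation by a random intercept is classical \citep{neuhaus1991}. \citet{wang2003} found an intercept distribution for which the attenuated curve is exactly logistic, but its support is the whole line, so it says nothing about bounded uncertainty. For logistic mixtures, \citet{fox2012} studied identification, and \citet{lizhang2026} obtained nearly parametric rates for the regression function when the coefficients are bounded. Slow rates are known for the scale of some location mixtures \citep{ishwaran1996}. For example, \citet{kotekal2024} found the rate $\log\log n/\log n$ for a normal variance under bounded means. We know of no earlier minimax rate for the bounds of an uncertain logistic slope.

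Our main result gives matching upper and lower bounds. It assumes that zero slopes are admissible, that the intercept range surrounds zero and is not too narrow, and that the covariates are Gaussian or bounded with a density bounded below near the origin. The condition $w\gg\log n$ still gives consistency, but the best possible error is only a negative power of a logarithm. This holds even for three known groups of equal size. The power is an arctangent of the intercept range, because it measures the widest sector of the complex plane that avoids the poles of the admissible logistic curves. For the intercept range and design simulated by \citet{li2026b}, and $w$ proportional to $n$, the rate is $(\log n)^{-1.3038\ldots}$. We also show that the difficulty is confined to weak slopes.

The upper bound uses harmonic measure, a standard tool for quantifying analytic continuation; see \citet{grabovsky2018} for related sharp estimates. The lower bound uses convex duality and complex analysis, in the spirit of \citet{polyanskiy2019}. Its main difficulty is that the approximating mixture must be a probability measure. Dually, we have only a one-sided inequality, and it involves infinitely many poles. A weighted Green identity turns this inequality into a two-sided growth bound.

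Section \ref{sec:2} sets up the model and Section \ref{sec:3} describes the estimator. Section \ref{sec:4} states the results, Section \ref{sec:5} evaluates them in two examples, and Section \ref{sec:6} concludes. All proofs are in the Appendix.

\section{Background and model setup}\label{sec:2}

\subsection{Preliminaries on logistic mixtures}

Let $\sigma(\eta)=1/(1+e^{-\eta})$. For $\vartheta=(u,\bb)\in\R\times\R^p$ and a probability measure $\mu$ on $\R\times\R^p$, write
$$
G_\vartheta(\x)=\sigma(u+\x^\top\bb),\qquad G_\mu(\x)=\int G_\vartheta(\x)\,d\mu(\vartheta).
$$
The coordinates of $\vartheta$ are numbered $0,\ldots,p$. Fix an interval $I=[u_-,u_+]$ and put
$$
u_*=\frac{u_-+u_+}{2},\qquad \rho=\frac{\cosh^2(u_*/2)}{\cosh(u_-/2)\cosh(u_+/2)}.
$$
We have $\rho<1$ whenever $u_-<u_+$. The ratio in the next proposition is the attenuation factor of \citet{neuhaus1991}.

\begin{proposition}\label{prop:att}
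Let $\lambda$ be a probability measure on $I$ and let $\bar p=\int\sigma\,d\lambda$. Then
$$
\rho\le\frac{\int\sigma'\,d\lambda}{\bar p(1-\bar p)}\le1 .
$$
The left inequality is an equality for the measure on $\{u_-,u_+\}$ with $\bar p=\sigma(u_*)$.
\end{proposition}

\subsection{Logistic regression with uncertain intercept and slopes}

Let $\mathcal B\subset\R^p$ be a product of nondegenerate compact intervals. The admissible set $\Theta=I\times\mathcal B$ is known. The triples $(\x_i,\vartheta^{(i)},y_i)$, $1\le i\le n$, are independent. The unobserved coefficient vector $\vartheta^{(i)}\sim F_i$ is independent of $\x_i\sim F_\x$, and
$$
y_i\mid\x_i,\vartheta^{(i)}\sim\mathrm{Bernoulli}\{G_{\vartheta^{(i)}}(\x_i)\}.
$$

\begin{assumption}\label{as:runs}
All $F_i$ are supported in an unknown box $\prod_{j=0}^p[\lb_j,\ub_j]\subset\Theta$. For each of the $2(p+1)$ bounds, there are $w$ consecutive indices on which $F_i$ is one and the same point mass, whose corresponding coordinate equals that bound. The length $w\le n/3$ is known, but the positions of these runs are not.
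\end{assumption}

Let $\mathcal M_{n,w}$ be the set of sequences $(F_1,\ldots,F_n)$ satisfying Assumption \ref{as:runs}. The minimax risk for the slope bounds is
$$
\mathcal R_{n,w}=\inf\ \sup_{\mathcal M_{n,w}}\E\max_{1\le j\le p}\bigl\{|\hat\lb_j-\lb_j|+|\hat\ub_j-\ub_j|\bigr\},
$$
where the infimum is over all estimators based on $\{(\x_i,y_i)\}_{i=1}^n$. The rates will be expressed through
$$
N=\log\Bigl(e+\frac{w}{\log(en/w)}\Bigr).
$$
The factor $\log(en/w)$ is the usual cost of searching for a run \citep{dumbgen2001}.

\section{Methodology}\label{sec:3}

\subsection{Block discrepancy}

Let $w'=\lceil w/2\rceil$ and $\mathcal I_l=\{(l-1)w'+1,\ldots,lw'\}$ for $1\le l\le n/w'$. Every run of $w$ indices contains one of these blocks. Following the model checks of \citet{stute1997}, we measure the fit of $\vartheta$ on a block by cumulated residuals,
$$
R_l(\vartheta)=\sup_Q\Bigl|\frac1{w'}\sum_{i\in\mathcal I_l}\{y_i-G_\vartheta(\x_i)\}\mathbf 1\{\x_i\in Q\}\Bigr|,
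$$
where $Q$ ranges over axis-parallel cubes. Its population version is $\mathcal D(\mu_l,\vartheta)$, where
$$
\mu_l=\frac1{w'}\sum_{i\in\mathcal I_l}F_i,\qquad \mathcal D(\mu,\vartheta)=\sup_Q\Bigl|\int_Q(G_\mu-G_\vartheta)\,dF_\x\Bigr|.
$$

\subsection{The screened block estimator}

A heterogeneous block can have an attenuated fitted slope, so we screen the blocks before taking extremes.

\medskip
\noindent\textbf{Step 1. Screening.} Retain the coefficient vectors that fit some block:
$$
\hat\Theta=\{\vartheta\in\Theta:\ \min_lR_l(\vartheta)\le e^{-N/4}\}.
$$

\noindent\textbf{Step 2. Taking extremes.} For $0\le j\le p$, set
$$
\hat\lb_j=\min_{\vartheta\in\hat\Theta}\vartheta_j,\qquad \hat\ub_j=\max_{\vartheta\in\hat\Theta}\vartheta_j .
$$
If $\hat\Theta$ is empty, use $\Theta$ in its place.

\section{Theory}\label{sec:4}

We need one condition on the design and one on the intercept range.

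\begin{assumption}\label{as:x}
Either $F_\x$ has bounded support and a density bounded below on a neighborhood of the origin, in which case $\kappa=0$, or $F_\x$ is a nondegenerate Gaussian distribution, in which case $\kappa=1/2$.
\end{assumption}

\begin{assumption}\label{as:I}
We have $u_-<0<u_+$ and $\max(-u_-,u_+)>\log(2+\sqrt3)\approx1.317$.
\end{assumption}

Under these assumptions, define
$$
a=\min(-u_-,u_+),\qquad \alpha=\arctan\frac\pi a,\qquad \gamma=\frac{2\alpha}{\pi},\qquad \delta_N=N^{-\gamma-\kappa}.
$$
Positive constants $c,C$ may depend on $\Theta$, $F_\x$ and the number $b_*$ below, but never on $n$, $w$ or $T$.

We begin with the approximation problem that governs the rate. It concerns one covariate, and asks how well logistic curves with slopes at least $1$ can imitate a flatter curve.

\begin{proposition}[Imitation of a flatter logistic curve]\label{prop:approx}
Suppose that Assumption \ref{as:I} holds and fix $b_*\in(\rho,1)$. Let
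$$
\mathcal E(T)=\inf_\mu\ \sup_{|x|\le1/T}|G_\mu(x)-\sigma(u_*+b_*x)|,
$$
where $\mu$ ranges over probability measures on $I\times[1,T]$. For all sufficiently large $T$,
$$
\exp(-CT^{1/\gamma})\le\mathcal E(T)\le\exp(-cT^{1/\gamma}).
$$
\end{proposition}

We can now state the main result.

\begin{theorem}[Minimax rate when zero slopes are admissible]\label{thm:main}
Suppose that Assumptions \ref{as:runs}--\ref{as:I} hold and $\mathbf 0\in\mathcal B$. For all $w\ge1$ and $n\ge3w$,
$$
cN^{-\gamma-\kappa}\le\mathcal R_{n,w}\le CN^{-\gamma-\kappa}.
$$
The lower bound holds even if it is known that $[\lb_0,\ub_0]=I$. The screened block estimator attains the upper bound, and it estimates $\lb_0$ and $\ub_0$ with expected error at most $Ce^{-cN}$.
\end{theorem}

\begin{remark}
For $n=3w$, the lower bound uses three groups with known change points, of which at most one has random coefficients. Conditioning on the coefficients shows that it also holds over deterministic sequences in which only the extreme runs must be long; compare Remark 4 of \citet{li2026b}. It does not cover the smaller model in which every group is known to be both long and constant.
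\end{remark}

\begin{remark}
Intercept uncertainty is needed for the slow rate. If $u_-=u_+$, then $\rho=1$, and inequality \eqref{eq:A} below, which does not use Assumption \ref{as:I}, gives the risk bound $Ce^{-cN}$.
\end{remark}

The next theorem locates the difficulty. For $d>0$, consider the minimax relative error
$$
\mathcal L(d)=\inf_{\hat\beta>0}\ \sup_{\mathcal M_{n,w}:\ \lb_1\ge d}\E\bigl|\log(\hat\beta/\lb_1)\bigr|.
$$

\begin{theorem}[Threshold for relative consistency]\label{thm:threshold}
Suppose that Assumptions \ref{as:runs}--\ref{as:I} hold and that $\mathbf 0$ is an interior point of $\mathcal B$. Let $N\to\infty$ and $d\to0$.
\begin{enumerate}[(i)]
\item If $d/\delta_N\to\infty$, then $\mathcal L(d)\to0$.
\item If $d/\delta_N\to0$, then $\liminf\mathcal L(d)\ge\frac12\log(1/\rho)$. This remains true if the supremum is restricted to $d\le\lb_1\le d/\rho$.
\item If $d/\delta_N\to0$ and $\log(1/d)=o(N)$, then $\mathcal L(d)\to\frac12\log(1/\rho)$.
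\end{enumerate}
\end{theorem}

On the restricted class in (ii), the constant guess $d/\sqrt\rho$ is therefore asymptotically minimax. Finally, the slow rate disappears once some slope is known to stay away from zero.

\begin{theorem}[Minimax rate when zero slopes are excluded]\label{thm:fast}
Suppose that Assumptions \ref{as:runs} and \ref{as:x} hold and $\mathbf 0\notin\mathcal B$. For all $w\ge1$ and $n\ge3w$,
$$
\mathcal R_{n,w}\asymp e^{-N/2}\asymp\min\Bigl\{1,\sqrt{\frac{\log(en/w)}{w}}\Bigr\}.
$$
\end{theorem}

\section{Examples}\label{sec:5}

In both examples $w$ is proportional to $n$, so that $N\sim\log n$.

\begin{example}[Gaussian covariates]
Take $I=[-3,1]$ and standard normal covariates, as in Example 1 of \citet{li2026b}, and let $\mathcal B=[-2,2]^2$. Then $\gamma\approx0.804$ and $\rho\approx0.479$. The minimax rate is $(\log n)^{-\gamma-1/2}$, with exponent about $1.304$. Since $\rho<1/2$, the lower slope bounds $d$ and $2d$ cannot be told apart uniformly when $d$ is of smaller order than this rate. With $\mathcal B=[1,2]\times[-2,2]$ instead, the bounds of both slopes can be estimated at the rate $n^{-1/2}$.
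\end{example}

\begin{example}[Bounded covariates]
Take a uniform covariate on $[-1,1]$, $\mathcal B=[0,1]$, and $I=[-a,a]$ with $a>\log(2+\sqrt3)$. For $a=\pi$, the minimax rate is $(\log n)^{-1/2}$. For large $a$, the exponent is about $2/a$. Hence no fixed power of $1/\log n$ is attainable for all bounded intercept ranges.
\end{example}

\section{Conclusion}\label{sec:6}

Under Assumptions \ref{as:runs}--\ref{as:I}, block estimation of uncertainty bounds extends from the intercept to the slopes of a logistic model. The optimal error is of order $e^{-N/2}$ if the zero slope vector is excluded, and of order $N^{-\gamma-\kappa}$ if it is not.

We have not determined the rate when zero slopes are admissible and Assumption \ref{as:I} fails. This includes entirely negative intercept ranges, which are natural for imbalanced data. The mixtures in Proposition \ref{prop:approx} are obtained by duality, and an explicit construction with numerical constants would also be of interest.

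\appendix
\section{Proofs}

We use the two-constants theorem \citep[Section 4.3]{ransford1995} in the following form. Let $\Phi$ be bounded and holomorphic on a simply connected proper subdomain of $\mathbb C$. If the boundary values of $|\Phi|$ are at most $A_1$ on a boundary arc and at most $A_2$ elsewhere, then $|\Phi|\le A_1^\omega A_2^{1-\omega}$, where $\omega$ is the harmonic measure of the arc. We also use the partial fraction expansion
\begin{equation}\label{eq:pf}
\sigma(\eta)=\frac12+2\sum_{k=1,3,5,\ldots}\re\frac1{\eta-\ii\pi k},\qquad\eta\in\R .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:att}]
Let $P=\sigma(u)$, $p_\pm=\sigma(u_\pm)$ and $q_\pm=1-p_\pm$. Since $\sigma'(u)=P(1-P)$, the upper bound is Jensen's inequality. The inequality $(P-p_-)(p_+-P)\ge0$ can be written as
$$
P(1-P)\ge q_-q_+P+p_-p_+(1-P).
$$
Integrating and applying the Cauchy--Schwarz inequality gives
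$$
\frac{\int\sigma'\,d\lambda}{\bar p(1-\bar p)}\ge\frac{q_-q_+}{1-\bar p}+\frac{p_-p_+}{\bar p}\ge\bigl(\sqrt{q_-q_+}+\sqrt{p_-p_+}\bigr)^2=\rho .
$$
The first step is an equality for measures on $\{u_-,u_+\}$, and the second for $\bar p=\sigma(u_*)$.
\end{proof}

Two lemmas prepare for Proposition \ref{prop:approx}. Both are stated under Assumption \ref{as:I}.

\begin{lemma}\label{lem:extra}
Let $0\le b_0<\beta$ and $u_0\in I$, and let $\mu$ be a probability measure on $I\times[\beta,\infty)$. Suppose that $r,M>0$ and $|G_\mu(x)-\sigma(u_0+b_0x)|\le e^{-M}$ for $|x|\le r$. Then, with $C$ depending only on $I$,
$$
1-\frac{b_0}\beta\le Ce^{-Y/(2\pi)},\qquad Y=\min\bigl\{(\beta rM^\gamma)^{1/(1+\gamma)},\,M\bigr\}.
$$
\end{lemma}

\begin{proof}
By the symmetry $1-\sigma(u-bx)=\sigma(-u+bx)$, we may assume that $a=u_+$. Put $G_0(x)=\sigma(u_0+b_0x)$ and $D(z)=G_\mu(-z)-G_0(-z)$.

For $u\le a$, the poles $u+\ii\pi k$ ($k$ odd) of $z\mapsto\sigma(u-z)$ have modulus at least $\pi$ and lie outside the sector $|\arg z|<\alpha$. For $z$ in this sector and $b\ge0$, the point $bz$ is thus at distance at least $\pi\sin(\alpha-|\arg z|)$ from them. By periodicity, $|\sigma|\le C\max(1,1/d)$ at distance $d$ from its poles. Hence $D$ is holomorphic in the sector and $|D(z)|\le C/\sin(\alpha-|\arg z|)$.

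The map $\zeta=(r/z)^{1/\gamma}$ sends the sector onto the right half-plane. In this variable, $|D|\le C_0|\zeta|/\re\zeta$ for some $C_0\ge1$, and $|D|\le e^{-M}$ on $[1,\infty)$. Fix $\zeta_0\in(0,1)$. The function $\zeta_0D/(2C_0\zeta)$ is bounded by $1$ on $\re\zeta\ge\zeta_0/2$, and by $e^{-M}$ on $[1,\infty)$. In this slit half-plane, the harmonic measure of the slit at $\zeta_0$ is
$$
\frac2\pi\arcsin\frac{\zeta_0/2}{1-\zeta_0/2}\ge\frac{\zeta_0}\pi .
$$
The two-constants theorem therefore gives
\begin{equation}\label{eq:far}
|D(z)|\le C\exp\Bigl[-\frac M\pi\min\{1,(r/z)^{1/\gamma}\}\Bigr],\qquad z>0 .
\end{equation}

Let $X=Y/(2\pi)$. The claim is trivial if $X<1$, so assume $X\ge1$. Put $z_1=X/\beta$ and $z_2=(X+1)/\beta$. Both are at most $Y/\beta$, so $M(r/z_j)^{1/\gamma}\ge Y$, and \eqref{eq:far} yields $|D(z_j)|\le Ce^{-2X}$ for $j=1,2$. From
$$
\frac{\sigma(u-bz_2)}{\sigma(u-bz_1)}=e^{-b/\beta}\,\frac{1+e^{u-bz_1}}{1+e^{u-bz_2}},
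$$
we obtain
$$
G_\mu(-z_2)\le e^{-1}(1+e^{a-X})G_\mu(-z_1),\qquad G_0(-z_2)\ge e^{-b_0/\beta}G_0(-z_1).
$$
Also $G_0(-z_1)\ge ce^{-X}$. Combining these bounds gives $e^{1-b_0/\beta}\le1+Ce^{-X}$, which implies the claim.
\end{proof}

\begin{lemma}\label{lem:sign}
For every $j\ge2$, the derivative $\sigma^{(j)}$ takes both signs on $I$.
\end{lemma}

\begin{proof}
For even $j$, the function $\sigma^{(j)}$ is odd, analytic and nonzero, and $0$ is interior to $I$. For odd $j$ it is even, so we may assume that $u_+>u_1:=\log(2+\sqrt3)$. With $v=\sigma'(u)$,
$$
\sigma'''(u)=v(1-6v),\qquad\sigma^{(5)}(u)=v(1-30v+120v^2).
$$
As $v$ decreases from $1/4$ at $0$ through $1/6$ at $u_1$, both functions change sign.

For odd $j\ge7$, \eqref{eq:pf} shows that $\sigma^{(j)}(u)$ is a nonzero constant multiple of $\sum_{k=1,3,\ldots}\re(\pi k+\ii u)^{-j-1}$. This sum is positive at $0$. At $u=\pi\tan\{\pi/(j+1)\}\le\pi(\sqrt2-1)<u_1$, its first term equals $-|\pi+\ii u|^{-j-1}$. The other terms have total relative size at most $\sum_{k\ge3}(1.1/k)^8<1$, so the sum is negative there.
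\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:approx}]
For the lower bound, apply Lemma \ref{lem:extra} with $\beta=1$, $b_0=b_*$, $r=1/T$ and $M=C_1T^{1/\gamma}$. If $C_1$ is large, its conclusion is false, so no $\mu$ has error at most $e^{-M}$.

Suppose that the upper bound fails for every $c>0$. Then $M:=\log\{1/\mathcal E(T)\}=o(T^{1/\gamma})$ along a sequence $T\to\infty$. We work along this sequence.

\medskip\noindent\emph{Step 1. A separating functional.} By the Hahn--Banach theorem, there is a real signed measure $\ell$ on $[-1/T,1/T]$, of total variation $e^M$, such that
$$
f(u,b):=\int\{\sigma(u+bx)-\sigma(u_*+b_*x)\}\,d\ell(x)\ge1\quad\text{on }I\times[1,T].
$$
Put $m_j=\int x^jd\ell$ and
$$
H(\zeta)=\int\frac{\zeta}{1-\zeta x}\,d\ell(x)=\sum_{j\ge0}m_j\zeta^{j+1},\qquad|\zeta|<T .
$$
Cauchy's estimate gives $|\sigma^{(j)}(u)|\le Cj!\,3^{-j}$ for real $u$. Thus, for $1\le b\le T$,
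\begin{equation}\label{eq:series}
f(u,b)=\sum_{j\ge0}\frac{m_j}{j!}\{b^j\sigma^{(j)}(u)-b_*^j\sigma^{(j)}(u_*)\}.
\end{equation}
In particular, $1\le f(0,1)\le C\max_{|\zeta|\le1}|H|$. After dividing $\ell$ by this maximum, we have
\begin{equation}\label{eq:norm}
\max_{|\zeta|\le1}|H|=1,\qquad\max_{|\zeta|\le T/2}|H|\le CTe^M,\qquad f\ge0\ \text{ on }I\times[1,T].
\end{equation}
It follows that $|m_j|\le1$ and that $|H(\zeta)-m_0\zeta|\le2|\zeta|^2$ for $|\zeta|\le1$.

\medskip\noindent\emph{Step 2. From positivity to a two-sided bound.} For $z=s+\ii t$ with $t>0$, let $h(z)=\re\int(x-z)^{-1}d\ell(x)$. This function is harmonic, and it equals $-\re H(1/z)$ when $|z|>1/T$. With $s=-u/b$ and $t=\pi/b$, formula \eqref{eq:pf} gives
\begin{equation}\label{eq:poles}
f(u,b)=c_\ell+\frac{2t}\pi\sum_{k=1,3,\ldots}h(s+\ii kt),\qquad c_\ell=\int\{\tfrac12-\sigma(u_*+b_*x)\}\,d\ell ,
\end{equation}
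where $|c_\ell|\le C$ because $|m_j|\le1$. Define
$$
l_0=t-\pi/T,\qquad l_1=t+s\tan\alpha,\qquad l_2=t-s\tan\alpha,
$$
and let $\Omega$ be the trapezoid $\{l_0,l_1,l_2>0,\ t<2\}$. Its points correspond to $|u|<a$ and $\pi/2<b<T$, where $f\ge0$. For $z\in\Omega$ and $kt\ge2$, we have $|h(s+\ii kt)|\le(|s|+2)/(kt)^2$, and these terms sum to at most $C/t$. By \eqref{eq:poles}, the negative part of $h$ satisfies
\begin{equation}\label{eq:neg}
h^-(s+\ii t)\le\frac Ct+\sum_{k\ge3,\ kt<2}|h(s+\ii kt)|\quad\text{on }\Omega .
\end{equation}
All points in the last sum belong to $\Omega$.

Let $K=\sec^2\alpha$, and fix an integer $J\ge\max(3,2K)$ with $24K\sum_{k\ge3}k^{1-J}\le1$. On $\Omega$, put $\varphi=(l_0l_1l_2)^J$, $S=\sum_jl_j^{-2}$ and
$$
W=\Delta\varphi=\varphi\Bigl\{J^2\Bigl|\sum_j\frac{\nabla l_j}{l_j}\Bigr|^2-J\sum_j\frac{|\nabla l_j|^2}{l_j^2}\Bigr\}.
$$
Set $W=0$ off $\Omega$. Since $\partial_tl_j=1$ and $|\nabla l_j|^2\le K$,
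\begin{equation}\label{eq:W}
\tfrac12J^2\varphi S\le W\le3KJ^2\varphi S\quad\text{on }\Omega .
\end{equation}
Here $\varphi S$ is a sum of three monomials of degree $3J-2$ in $(l_0,l_1,l_2)$, each divisible by $l_0^{J-2}$. Every $l_j$ increases with $t$, and $l_0(s,t/k)\le l_0(s,t)/k$. Hence, on $\Omega$,
\begin{equation}\label{eq:contract}
W(s,t)\le Ct,\qquad W(s,t/k)\le6Kk^{2-J}W(s,t).
\end{equation}

Both $\varphi$ and $\nabla\varphi$ vanish on three sides of $\Omega$. On the side $t=2$, the functions $h$ and $\nabla h$ are bounded by \eqref{eq:norm}. Green's identity therefore gives $|\int_\Omega hW|\le C$. Let $A=\int_\Omega|h|W$, which is finite. Using \eqref{eq:neg}, the substitution $t\mapsto t/k$, and \eqref{eq:contract}, we obtain
$$
A=\int_\Omega hW+2\int_\Omega h^-W\le C+12KA\sum_{k\ge3}k^{1-J}\le C+\frac A2 .
$$
Thus $A\le C$.

Now let $z\in\Omega$ with $t\le1$, and put $d=\min_jl_j(z)$. The disc of radius $d/(2\sqrt K)$ about $z$ lies in $\Omega$, and $W\ge cd^{3J-2}$ on it by \eqref{eq:W}. The interior gradient estimate for harmonic functions gives
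$$
\Bigl|\frac{d}{dz}H(1/z)\Bigr|=|\nabla h(z)|\le Cd^{-3}\int_{\rm disc}|h|\le Cd^{-3J-1}.
$$
Integrate vertically up to $t=1$, where $|H(1/z)|\le1$. Since $d$ increases along this segment,
\begin{equation}\label{eq:point}
|H(1/z)|\le C\{\min_jl_j(z)\}^{-3J-1},\qquad z\in\Omega,\ t\le1 .
\end{equation}

\medskip\noindent\emph{Step 3. Extension to the whole plane.} Let $\tau=\frac12\cos\alpha$, $R=T\sin\alpha/(4\pi)$, $L=6J+2$, and
$$
V=\{\zeta:\ |\re\zeta|+\tau\le|\im\zeta|\cot\alpha\}.
$$
Take $\zeta\in V$ with $1\le|\zeta|\le2R$. Since $H(\bar\zeta)=\overline{H(\zeta)}$, we may assume that $z=1/\zeta$ lies in the upper half-plane. Then $1\ge t\ge\sin\alpha/|\zeta|\ge2\pi/T$, so $l_0\ge t/2$. Moreover, $l_1,l_2\ge\tau\tan\alpha/|\zeta|^2$. By \eqref{eq:norm} and \eqref{eq:point},
\begin{equation}\label{eq:V}
|H(\zeta)|\le C(1+|\zeta|)^L\quad\text{if }|\zeta|\le1,\text{ or if }\zeta\in V\text{ and }|\zeta|\le2R .
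\end{equation}

The complement of $V$ is $\Sigma\cup(-\Sigma)$, where $\Sigma=\{|\arg(\zeta+\tau)|<\alpha\}$. A boundary point $-\tau+re^{\pm\ii\alpha}$ of $\Sigma$ lies in the unit disc if $r\le1/2$, and in $V$ otherwise. The map $\xi=\{(\zeta+\tau)/R\}^{1/\gamma}$ sends $\Sigma\cap\{|\zeta+\tau|<R\}$ onto the right half of the unit disc. There the circular arc has harmonic measure $\frac4\pi\re\arctan\xi\le2|\xi|$. Apply the two-constants theorem to $H(\zeta)/(\zeta+2)^L$, using \eqref{eq:V} on the straight sides and \eqref{eq:norm} on the arc. On the truncated sector, this gives
$$
|H(\zeta)|\le C(1+|\zeta|)^L\exp\Bigl\{2\Bigl(\frac{1+|\zeta|}R\Bigr)^{1/\gamma}\log(CTe^M)\Bigr\}.
$$
The same argument applies to $-\Sigma$.

Because $M+\log T=o(T^{1/\gamma})$, the exponential factor tends to $1$ locally uniformly. By Montel's theorem, a subsequence of the functions $H$ converges locally uniformly to an entire function bounded by $C(1+|\zeta|)^L$. The limit is a polynomial $\sum_jm_j^*\zeta^{j+1}$ with real coefficients, and it is nonzero by \eqref{eq:norm}.

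\medskip\noindent\emph{Step 4. The contradiction.} Cauchy's estimates on large fixed circles allow us to pass to the limit in \eqref{eq:series}. If $q$ is the largest index with $m_q^*\ne0$, then
\begin{equation}\label{eq:limit}
\sum_{j=0}^q\frac{m_j^*}{j!}\{b^j\sigma^{(j)}(u)-b_*^j\sigma^{(j)}(u_*)\}\ge0\quad\text{on }I\times[1,\infty).
\end{equation}
If $q\ge1$, letting $b\to\infty$ shows that $m_q^*\sigma^{(q)}\ge0$ on $I$. Lemma \ref{lem:sign} then excludes $q\ge2$. If $q=1$, we get $m_1^*>0$. Integrating \eqref{eq:limit} at $b=1$ against the extremal measure of Proposition \ref{prop:att} gives $m_1^*(\rho-b_*)\sigma'(u_*)\ge0$, contrary to $b_*>\rho$. Finally, $q=0$ is impossible because $\sigma(u)-\sigma(u_*)$ changes sign on $I$.
\end{proof}

The statistical arguments use two standard facts, which we collect in one lemma.

\begin{lemma}\label{lem:stat}
\begin{enumerate}[(i)]
\item Let $Z=\max_l\sup_{\vartheta\in\Theta}|R_l(\vartheta)-\mathcal D(\mu_l,\vartheta)|$. Uniformly over $\mathcal M_{n,w}$, we have $\E Z\le Ce^{-N/2}$, and $P(Z>e^{-N/4})\le e^{-N}$ for all large $N$.
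\item Let $k=\lfloor n/w\rfloor\ge3$. Let $P_0$ be a product law under which the observations with $i>2w$ have law $Q_0$. For $3\le l\le k$, obtain $P_l$ by giving the observations with $(l-1)w<i\le lw$ the law $Q_1$. Suppose that $\chi^2(Q_1\|Q_0)\le\varepsilon e^{-N}$ with $0<\varepsilon<1$. If a real parameter equals $\psi_0$ under $P_0$ and $\psi_1$ under $P_3,\ldots,P_k$, then every estimator has expected absolute error at least $\frac12|\psi_1-\psi_0|(1-2\sqrt\varepsilon)$ under one of these laws.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The functions $\{y-G_\vartheta(\x)\}\mathbf 1\{\x\in Q\}$ are bounded by $1$ and are products of members of two bounded VC-subgraph classes. Their uniform covering numbers are therefore polynomial \citep[Section 2.6]{vdv1996}. Symmetrization and the entropy integral, which do not require identical distributions, bound the expected supremum on one block by $C/\sqrt w$. The bounded differences inequality and a union bound give
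$$
P(Z>C/\sqrt w+t)\le(2n/w)e^{-wt^2/4}.
$$
Integrating this bound and using $Z\le2$ gives the first claim. Taking $t=\frac12e^{-N/4}$ gives the second.

(ii) Let $\bar P$ be the average of $P_3,\ldots,P_k$. Their likelihood ratios are independent under $P_0$. Since $we^{-N}\le\log(en/w)$ and $en/w\le11(k-2)$,
$$
\chi^2(\bar P\|P_0)=\frac{\{1+\chi^2(Q_1\|Q_0)\}^w-1}{k-2}\le\frac{\{11(k-2)\}^\varepsilon-1}{k-2}\le11\varepsilon .
$$
The total variation distance is thus at most $2\sqrt\varepsilon$. Now integrate $|\hat\psi-\psi_0|+|\hat\psi-\psi_1|\ge|\psi_1-\psi_0|$ against $\min(P_0,\bar P)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Lower bound.} After changing the sign of the first covariate if necessary, $\mathcal B$ contains the segment from $\mathbf 0$ to $B\mathbf e_1$ for some $B>0$. Fix $b_*\in(\rho,1)$ and $\varepsilon\in(0,1/4)$. For a large constant $K\ge\max(1,1/B)$, put $T=KN^\gamma$ and $r=KN^\kappa$, and take any
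$$
0<\delta\le\frac1{rT}=K^{-2}\delta_N .
$$
By Proposition \ref{prop:approx}, some measure on $I\times[1,T]$ has approximation error at most $2\exp(-cK^{1/\gamma}N)$. Let $\mu$ be its image under $(u,b)\mapsto(u,\delta b\,\mathbf e_1)$, and let $\vartheta_*=(u_*,b_*\delta\,\mathbf e_1)$.

Under $\mu$ the first slope lies in $[\delta,1/r]\subset[\delta,B]$, so $G_\mu(1-G_\mu)\ge ce^{-|x_1|/r}$. The approximation applies whenever $|x_1|\le r$. If $Q_0$ and $Q_1$ are the laws of $(\x,y)$ under $\mu$ and $\vartheta_*$, then
$$
\chi^2(Q_1\|Q_0)=\E\frac{(G_\mu-G_{\vartheta_*})^2}{G_\mu(1-G_\mu)}\le Ce^{-cK^{1/\gamma}N}+C\,\E\bigl[e^{|x_1|}\mathbf 1\{|x_1|>r\}\bigr].
$$
For large $K$, the last term is zero for a bounded design and at most $Ce^{-cK^2N}$ for a Gaussian design. We can therefore fix $K$ so that $\chi^2(Q_1\|Q_0)\le\varepsilon e^{-N}$ for all $N\ge1$.

Under $P_0$, give the first $w$ observations the coefficients $(u_-,\delta\mathbf e_1)$ and the next $w$ the coefficients $(u_+,B\mathbf e_1)$, and let $F_i=\mu$ for the rest. Under $P_l$, the $l$th run has the constant coefficients $\vartheta_*$ instead. All these models satisfy Assumption \ref{as:runs} with $[\lb_0,\ub_0]=I$. We have $\lb_1=\delta$ under $P_0$ and $\lb_1=b_*\delta$ under $P_l$. Lemma \ref{lem:stat}(ii) with $\delta=K^{-2}\delta_N$ proves the lower bound.

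\medskip\noindent\emph{Upper bound.} The loss is bounded, so we may assume that $N$ is large. By Lemma \ref{lem:stat}(i), we may work on the event $Z\le e^{-N/4}$. There, the coefficient vector of each run in Assumption \ref{as:runs} belongs to $\hat\Theta$. Hence $\hat\lb_j\le\lb_j$ and $\hat\ub_j\ge\ub_j$ for all $j$.

Let $\vartheta\in\hat\Theta$. Then $\mathcal D(\mu_l,\vartheta)\le2e^{-N/4}$ for some $l$. Put $D=G_{\mu_l}-G_\vartheta$ and $r=c_0N^\kappa$. For small $c_0$, the design density is at least $ce^{-N/8}$ on $[-2r,2r]^p$. Since $D$ is uniformly Lipschitz, integrating over a cube of side $c|D(\x)|$ centered at $\x\in[-r,r]^p$ gives $|D(\x)|^{p+1}\le Ce^{-N/8}$. Thus, with $M=c_1N$,
\begin{equation}\label{eq:sup}
\sup_{\x\in[-r,r]^p}|D(\x)|\le e^{-M}.
\end{equation}
As $\sigma(\lb_0)\le G_{\mu_l}(\mathbf 0)\le\sigma(\ub_0)$, the intercept $\vartheta_0$ is within $Ce^{-M}$ of $[\lb_0,\ub_0]$. This proves the claim about the intercept bounds.

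Fix $j\ge1$ and restrict to the $j$th coordinate axis. Write $G$ for the restriction of $G_{\mu_l}$, and put $\beta=\lb_j$ and $b_0=\vartheta_j$. The second derivative of $D$ is uniformly bounded. A difference quotient with step $c_0e^{-M/2}$ therefore shows that $|D'(0)|\le Ce^{-M/2}$, and so
$$
\Bigl|b_0-\frac{G'(0)}{G(0)\{1-G(0)\}}\Bigr|\le Ce^{-M/2}.
$$
Since $G'(0)\ge\beta\int\sigma'(u)\,d\mu_l$, Proposition \ref{prop:att} yields
\begin{equation}\label{eq:A}
b_0\ge\min(\beta,\rho\beta)-Ce^{-M/2}.
\end{equation}
If $\beta\le0$ or $b_0<0$, this gives $\beta-b_0\le Ce^{-M/2}$. If $0\le b_0<\beta$, we apply Lemma \ref{lem:extra} to \eqref{eq:sup}, noting that $rM^\gamma=c/\delta_N$. With $\beta_+=\max(\lb_j,0)$, we conclude that
\begin{equation}\label{eq:B}
0\le\lb_j-\hat\lb_j\le C\beta_+\exp\{-c(\beta_+/\delta_N)^{1/(1+\gamma)}\}+Ce^{-cN}.
\end{equation}
The right side is at most $C\delta_N$. Reflecting the $j$th axis gives the same bound for $\hat\ub_j-\ub_j$.
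\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
For (ii), use the models in the preceding lower bound with $\delta=d/b_*$. This choice is eventually allowed for any fixed $b_*$ and $\varepsilon$. The two values of $\lb_1$ are $d$ and $d/b_*<d/\rho$. Lemma \ref{lem:stat}(ii), applied to $\log\lb_1$, gives the lower bound $\frac12\log(1/b_*)(1-2\sqrt\varepsilon)$. Let $b_*\downarrow\rho$ and $\varepsilon\downarrow0$.

For (i) and (iii), put $\tilde\beta=\max(\hat\lb_1,d)$. In both cases $\log(1/d)=o(N)$. Hence $e^{-cN}/d\to0$, and the event $Z>e^{-N/4}$ contributes at most $e^{-N}\log(C/d)\to0$ to the risk. On the complementary event, \eqref{eq:B} shows in case (i) that $\tilde\beta/\lb_1\to1$ uniformly. In case (iii), \eqref{eq:A} gives $\rho-o(1)\le\tilde\beta/\lb_1\le1$, so $\tilde\beta/\sqrt\rho$ attains the bound in (ii).
\end{proof}

The last lemma is a compactness bound of the same type as the denoising inequality of \citet{lizhang2026}. We need a version that includes an intercept and is uniform in the reference point.

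\begin{lemma}\label{lem:linear}
Suppose that Assumption \ref{as:x} holds and $\mathbf 0\notin\mathcal B$. There is a constant $C_2$ such that, for every $\theta\in\Theta$ and every probability measure $\mu$ on $\Theta$,
$$
\Bigl|\int\vartheta\,d\mu(\vartheta)-\theta\Bigr|\le C_2\,\mathcal D(\mu,\theta).
$$
\end{lemma}

\begin{proof}
Suppose that $(\mu^{(m)},\theta^{(m)})$ violates the inequality with constant $m$. For smooth $\psi$, define
$$
\Lambda_m\psi=\frac{\int\psi\,d\mu^{(m)}-\psi(\theta^{(m)})}{|\int(\vartheta-\theta^{(m)})\,d\mu^{(m)}|+\int|\vartheta-\theta^{(m)}|^2d\mu^{(m)}} .
$$
Taylor's formula gives $|\Lambda_m\psi|\le C\|\psi\|_{C^2(\Theta)}$. Along a subsequence, $\theta^{(m)}\to\theta$, and $\Lambda_m$ converges to a distribution $\Lambda$ of order at most two, supported in $\Theta$. Away from $\theta$, it is a nonnegative measure. It is nonzero because $|\Lambda(\vartheta-\theta)|+\Lambda(|\vartheta-\theta|^2)=1$. The real-analytic function $\x\mapsto\Lambda\{G_\vartheta(\x)\}$ has zero $F_\x$-integral over every cube. It thus vanishes near the origin, and hence everywhere.

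Choose $\mathbf v$ with $\mathbf v^\top\bb>0$ on $\mathcal B$, and take any $\x_0\in\R^p$. Let $\Lambda'$ and $(u_0,b_0)$ be the images of $\Lambda$ and $\theta$ under $(u,\bb)\mapsto(u+\x_0^\top\bb,\mathbf v^\top\bb)$. Then $\Lambda'$ has compact support in $\R\times(0,\infty)$ and is nonnegative away from $(u_0,b_0)$. Moreover,
\begin{equation}\label{eq:null}
\Lambda'\{\sigma(u+bt)\}=0\quad\text{for all }t\in\R .
\end{equation}
Define a distribution on the line by
$$
\Gamma\psi=\sum_{k\ge1}(-1)^{k-1}\Lambda'\{e^{ku}\psi(kb)\}.
$$
It is supported in $(0,\infty)$ and has at most exponential growth. For large $t$, its Laplace transform is $\Lambda'\{\sigma(u-bt)\}=0$. Hence $\Gamma=0$. We deduce that $\Lambda'=0$ in three steps.

First, $\Lambda'$ is supported where $b\in b_0\mathbb N$. Otherwise, let $b_1>0$ be the infimum of the other values of $b$ on its support, and choose such a value $b_2<2b_1$. Take $\psi\ge0$ with $\psi(b_2)>0$ and compact support in $(0,2b_1)\setminus b_0\mathbb N$. All terms of $\Gamma\psi$ with $k\ge2$ vanish and the first is positive, which is a contradiction.

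Second, suppose that the largest value of $b$ on the support is $jb_0$ with $j\ge2$. On that line, $\Lambda'$ is a nonzero compactly supported measure $\lambda$. Differentiating \eqref{eq:null} and taking the Fourier transform in $t$ gives
$$
\Lambda'\Bigl\{\frac{e^{\ii\xi u/b}}{b\sinh(\pi\xi/b)}\Bigr\}=0,\qquad\xi\ne0 .
$$
As $|\xi|\to\infty$, the other lines contribute $O(\exp[-\pi|\xi|/\{(j-\frac12)b_0\}])$. So the Fourier transform of $\lambda$ decays exponentially. Then $\lambda$ has a real-analytic density with compact support, which forces $\lambda=0$.

Third, $\Lambda'$ is now supported on the line $b=b_0$. It therefore has the form $\Lambda'\psi=\sum_{j=0}^2\lambda_j\{\partial_b^j\psi(\cdot,b_0)\}$ with compactly supported distributions $\lambda_j$ \citep[Theorem 2.3.5]{hormander1990}. Testing $\Gamma=0$ near $kb_0$ gives $\lambda_j(e^{ku})=0$ for all $j$ and all $k\ge1$. These exponentials span a dense subspace of the smooth functions on any compact interval, so $\Lambda'=0$.

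Consequently, $\Lambda[\exp\{\ii\xi(u+\x_0^\top\bb)\}]=0$ for all $\xi$ and $\x_0$. The Fourier transform of $\Lambda$ vanishes on a dense set, contrary to $\Lambda\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fast}]
Estimate $\lb_j$ by $\min_l\min_{\vartheta\in\Theta}\{\vartheta_j+C_2R_l(\vartheta)\}$. A block inside the run attaining $\lb_j$ shows that this is at most $\lb_j+C_2Z$. By Lemma \ref{lem:linear}, $\vartheta_j+C_2\mathcal D(\mu_l,\vartheta)\ge\lb_j$ for all $l$ and $\vartheta$, so the estimate is at least $\lb_j-C_2Z$. The bounds $\ub_j$ are treated symmetrically. Lemma \ref{lem:stat}(i) gives $\mathcal R_{n,w}\le Ce^{-N/2}$.

For the lower bound, let all coefficient vectors under $P_0$ equal the center of $\Theta$. Under $P_l$, decrease the first slope on the $l$th run by $c_2e^{-N/2}$. Then
$$
\chi^2(Q_1\|Q_0)\le Cc_2^2e^{-N}\,\E\bigl[x_1^2e^{C|\x|}\bigr],
$$
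and the expectation is finite by Assumption \ref{as:x}. For small $c_2$, Lemma \ref{lem:stat}(ii) gives $\mathcal R_{n,w}\ge ce^{-N/2}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[D\"umbgen and Spokoiny(2001)]{dumbgen2001}
L. D\"umbgen and V. G. Spokoiny. Multiscale testing of qualitative hypotheses. \emph{Annals of Statistics}, 29:124--152, 2001.

\bibitem[Fox et~al.(2012)]{fox2012}
J. T. Fox, K. Kim, S. P. Ryan and P. Bajari. The random coefficients logit model is identified. \emph{Journal of Econometrics}, 166:204--212, 2012.

\bibitem[Grabovsky and Hovsepyan(2018)]{grabovsky2018}
Y. Grabovsky and N. Hovsepyan. Optimal error estimates for analytic continuation in the upper half-plane. arXiv:1812.05715, 2018.

\bibitem[H\"ormander(1990)]{hormander1990}
L. H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}. Springer, second edition, 1990.

\bibitem[Ishwaran(1996)]{ishwaran1996}
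H. Ishwaran. Identifiability and rates of estimation for scale parameters in location mixture models. \emph{Annals of Statistics}, 24:1560--1571, 1996.

\bibitem[Jin and Peng(2021)]{jin2021}
H. Jin and S. Peng. Optimal unbiased estimation for maximal distribution. \emph{Probability, Uncertainty and Quantitative Risk}, 6:189--198, 2021.

\bibitem[Kotekal(2024)]{kotekal2024}
S. Kotekal. Variance estimation in compound decision theory under boundedness. \emph{Advances in Neural Information Processing Systems}, 37, 2024.

\bibitem[Li et~al.(2026)]{lizhang2026}
M. Li, P. Zhang and X. Bing. Nonparametric maximum likelihood estimation for mixtures of logistic regressions. arXiv:2611.14445, 2026.

\bibitem[Li and Yang(2026a)]{li2026a}
X. Li and S. Yang. Robust linear regression under latent group heterogeneity. arXiv:2604.24534, 2026.

\bibitem[Li and Yang(2026b)]{li2026b}
X. Li and S. Yang. Generalized linear models under distribution uncertainty. arXiv:2611.14911, 2026.

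\bibitem[Neuhaus et~al.(1991)]{neuhaus1991}
J. M. Neuhaus, J. D. Kalbfleisch and W. W. Hauck. A comparison of cluster-specific and population-averaged approaches for analyzing correlated binary data. \emph{International Statistical Review}, 59:25--35, 1991.

\bibitem[Peng(2019)]{peng2019}
S. Peng. \emph{Nonlinear Expectations and Stochastic Calculus under Uncertainty}. Springer, 2019.

\bibitem[Polyanskiy and Wu(2019)]{polyanskiy2019}
Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

\bibitem[Ransford(1995)]{ransford1995}
T. Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.

\bibitem[Stute(1997)]{stute1997}
W. Stute. Nonparametric model checks for regression. \emph{Annals of Statistics}, 25:613--641, 1997.

\bibitem[van der Vaart and Wellner(1996)]{vdv1996}
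A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem[Wang and Louis(2003)]{wang2003}
Z. Wang and T. A. Louis. Matching conditional and marginal shapes in binary random intercept models using a bridge distribution function. \emph{Biometrika}, 90:765--775, 2003.

\end{thebibliography}

\end{document}
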